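# Conformal Splitting of Sparse SPD Systems, How Small the Subgraphs Can Be

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Virtual Transmission Method (VTM) of Wei and Yang rests on a conformal splitting, which writes a symmetric-positive-definite (SPD) matrix as a sum of nonnegative-definite matrices living on subgraphs. This paper determines how small those subgraphs can be in the worst case, when overlap and fill are allowed.

Consider matrices of order $n$, with at most $\Delta\ge3$ off-diagonal nonzeros per row and condition number at most $\kappa\ge2$. For fixed $\Delta,\kappa$ and large $n$, the answer is
$$n^{1-\Theta\left(1/(\sqrt\kappa\,\log\Delta)\right)},$$
with absolute constants in the exponent. So every such matrix splits into polynomially smaller parts, even on an expander. On the other hand, for every $\varepsilon>0$, some matrices of degree three and bounded condition number force a part of size $n^{1-\varepsilon}$.

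On the $d$-dimensional grid of side $L$ with the $3^d$-point stencil, $d\ge2$, the answer is $\min(\sqrt\kappa,L)^{d-1-o(1)}$. On a class of bounded-degree graphs, it is bounded by a polynomial in $\kappa$ if and only if the class has strongly sublinear separators.

**Key words**: Sparse Linear System, Partitioning, Conformal Splitting, Factor Width, Non-backtracking Walk, Separator

## 1. Introduction

To solve an SPD system $\mathbf{Ax}=\mathbf b$ on many processors, one first cuts it into subsystems. Many convergence proofs need every subsystem to be symmetric-nonnegative-definite (SNND). Element matrices supply such a splitting when they are available. The question here is what can be done with the assembled matrix alone.

VTM [1] connects the subsystems by virtual transmission lines, and its convergence theorem assumes that they are SNND. The method is presented as universal because of [1, Theorem 4.2], which asserts that such a *conformal* splitting exists for every SPD matrix and every boundary. That assertion fails already for three subgraphs (Example 2.1). How to construct a splitting is left open in [1].

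Algebraic domain decomposition has the same need. Recent preconditioners use weaker local splittings [4] or indefinite ones [5], or work from a local Gram representation, which is equivalent to an exact SNND splitting [6].

The least possible subgraph size is the *factor width* of Boman, Chen, Parekh and Toledo [3]. Chordal decomposition [2] bounds it by the treewidth plus one, which is linear in $n$ on expanders. For dense matrices, linear size is necessary even at bounded condition number, by the work of Blekherman, Dey, Molinaro and Sun [7].

For sparse matrices, a qualitative counterpart comes from operator algebras. The maximal and reduced Roe algebras coincide under property A [8], and the converse was proved recently [9], see also [10]. That equivalence corresponds to asking whether the subgraphs can stay bounded. It does not say how fast they must grow.

The closest quantitative work known to us concerns Sherali–Adams relaxations. Charikar, Makarychev and Makarychev [11] build locally consistent correlations on sets of size $n^\gamma$, for a small $\gamma>0$. O'Donnell and Schramm [12] show that sets of polynomially small size can capture some spectral information.

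This paper proves matching upper and lower bounds. The main result is the lower bound, whose exponent approaches one. At that scale the long walks in the graph cannot be neglected, and the proof has to show that they cancel for all sparse vectors at once.

Section 2 defines conformal splitting. Section 3 describes a splitting formula. Sections 4 and 5 give the upper and lower bounds for general sparse systems. Section 6 treats grids and separators. Section 7 draws the consequences, and Section 8 concludes. The main proofs are in the appendices.

## 2. Conformal Splitting

A symmetric matrix $\mathbf A=(a_{uv})$ *lives on* a graph $G$ if $a_{uv}=0$ for all distinct non-adjacent vertices $u,v$. It has *degree at most* $\Delta$ if it lives on a graph of maximum degree at most $\Delta$. Norms are Euclidean or spectral.

**Definition 2.1** (Conformal Splitting): A conformal splitting of $\mathbf A$ is a finite sum
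$$\mathbf A=\sum_j\tilde{\mathbf A}_j,\tag{2.1}$$
where each $\tilde{\mathbf A}_j$ is SNND and vanishes outside $V_j\times V_j$. Its *size* is $\max_j|V_j|$.

The least size is denoted by $\operatorname{fw}(\mathbf A)$. Equivalently, $\operatorname{fw}(\mathbf A)\le k$ means that $\mathbf A=\sum_i\mathbf x_i\mathbf x_i^T$ with vectors that are *$k$-sparse*, that is, have at most $k$ nonzero entries.

The definition permits any number of subgraphs, any overlap, and fill that cancels in the sum. Our lower bounds therefore cover every partition scheme of [1], including the multilevel ones. Our upper bounds use this extra freedom.

**Example 2.1**: Take the ring $1,2,\dots,6$ with
$$a_{ii}=1.9,\qquad a_{12}=a_{23}=a_{34}=a_{45}=a_{56}=-1,\qquad a_{61}=1.$$
The eigenvalues are $1.9$ and $1.9\pm\sqrt3$, so $\mathbf A$ is SPD. The boundary $\{1,3,5\}$ gives the subgraphs $\{1,2,3\}$, $\{3,4,5\}$ and $\{5,6,1\}$.

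Evaluate their quadratic forms at $(1,1,1)$, $(1,1,1)$ and $(1,1,-1)$. However the weights are split, the three values add up to $11.4-12<0$. So no conformal splitting has this boundary.

The SNND condition is needed if VTM is to work for all positive impedances. With impedance $Z$ on every line, the local matrix is $\tilde{\mathbf A}_j+Z^{-1}\mathbf J_j$, where the diagonal matrix $\mathbf J_j$ counts the lines at each vertex. Its inner block is a principal submatrix of $\mathbf A$, so the local matrix is SPD for small $Z$. If $\tilde{\mathbf A}_j$ has a negative eigenvalue, the local matrix becomes singular at some larger $Z$.

**Definition 2.2**: $W(G,\kappa)$ is the maximum of $\operatorname{fw}(\mathbf A)$ over the SPD matrices that live on $G$ and have condition number at most $\kappa$. The maximum of $W(G,\kappa)$ over the $n$-vertex graphs of maximum degree at most $\Delta$ is $W(n,\Delta,\kappa)$.

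## 3. Splitting by Weights

The following procedure is a discrete form of the IMS localization formula [13].

**Step 1.** Choose functions $\chi_j\ge0$ on the vertices, with $\sum_j\chi_j(v)^2=1$ for every $v$.

**Step 2.** Compute $\varphi(u,v)=\sum_j\chi_j(u)\chi_j(v)$. It must be positive wherever $a_{uv}\ne0$.

**Step 3.** Divide each nonzero $a_{uv}$ by $\varphi(u,v)$, and call the result $\mathbf A'$.

**Step 4.** Put $\tilde{\mathbf A}_j=\operatorname{diag}(\chi_j)\,\mathbf A'\operatorname{diag}(\chi_j)$.

**Lemma 3.1**: These matrices add up to $\mathbf A$, and they are SNND if $\mathbf A'$ is SNND. This holds when $\mathbf A$ has spectrum in $[1,\kappa]$ and degree at most $\Delta$, and $\varphi\ge1-1/(2\Delta\kappa)$ on every edge.

Proof: The sum is checked entry by entry, and congruence preserves the SNND property. Under the last hypothesis, $0\le1/\varphi-1\le1/(\Delta\kappa)$ on the edges, and $|a_{uv}|\le\kappa$. So every absolute row sum of $\mathbf A'-\mathbf A$ is at most $1$. ∎

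## 4. Splitting an Arbitrary Sparse System

On an expander, weights with small supports cannot make $\varphi$ close to one on all edges. The remedy is to remove a polynomial square first, as in Table 1.

**Table 1.** Splitting of a sparse matrix with spectrum in $[1,\kappa]$

| Step | Operation |
|---|---|
| 1 | Approximate $\sqrt{x-1/2}$ on $[1,\kappa]$ by a polynomial $p$ of degree $t$. |
| 2 | Split $p(\mathbf A)^2$ by the columns of $p(\mathbf A)$, each supported in a ball of radius $t$. |
| 3 | Split the remainder, which is close to $\mathbf I/2$, by uniform weights on all $k$-subsets. |

**Theorem 4.1** (Existence): For all $n\ge1$, $\Delta\ge3$ and $\kappa\ge2$,
$$W(n,\Delta,\kappa)\le200\,\kappa^2\,n^{1-\alpha},\qquad\alpha=\frac1{1+\sqrt\kappa\,\ln(\Delta-1)}.$$

The proof is in Appendix 1.

## 5. The Limit of Conformal Splitting

The loss in the exponent cannot be improved by more than a constant factor.

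**Theorem 5.1** (Obstruction): Fix $\Delta\ge3$ and $\kappa\ge2$. For all sufficiently large $n$,
$$W(n,\Delta,\kappa)\ge n^{1-C/(\sqrt\kappa\,\ln(\Delta-1))},\qquad C=10^5.$$

The constant has not been optimized, and the bound has content once $\sqrt\kappa\ln(\Delta-1)>C$. Together with Theorem 4.1, it gives
$$W(n,\Delta,\kappa)=n^{1-\Theta(1/(\sqrt\kappa\log\Delta))}\tag{5.1}$$
for fixed $\Delta\ge3$, $\kappa\ge2$ and large $n$.

The hard matrix is a shift of a randomly signed adjacency matrix. On the infinite regular tree there are positive-definite kernels that behave like eigenfunctions, with an eigenvalue beyond the edge of the spectrum. We transfer one to the finite graph as a sum over walks, and obtain a matrix $\mathbf K$ with $\operatorname{tr}(\mathbf{AK})<0$.

It remains to show that $\mathbf K$ is almost nonnegative on sparse vectors. Think of a sparse vector as emitting a wave. The wave is strong only in a small subgraph, and the contribution of that subgraph is nonnegative. The wave that leaks out is spread over many edges, and their random signs cancel it. Appendix 2 gives the full proof.

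## 6. Grids and Separators

Let $G_L^d$ be the graph on $\{1,\dots,L\}^d$ in which two points are adjacent when all their coordinates differ by at most one. This is the 9-point stencil for $d=2$ and the 27-point stencil for $d=3$.

**Theorem 6.1** (Grids): For $d\ge2$ and $\varepsilon>0$ there are positive constants such that, for all $L,\kappa\ge1$,
$$c_{d,\varepsilon}\min(\sqrt\kappa,L)^{d-1-\varepsilon}\le W(G_L^d,\kappa)\le C_d\min(\sqrt\kappa,L)^{d-1}.$$

A class of graphs has *strongly sublinear separators* if there are $c,\beta>0$ with the following property. Every $m$-vertex subgraph of a member has a set of at most $cm^{1-\beta}$ vertices whose removal leaves components of at most $2m/3$ vertices. This is the usual hypothesis of nested dissection.

**Theorem 6.2** (Separators): Let $\mathcal G$ be a class of graphs of bounded degree. Then $\sup_{G\in\mathcal G}W(G,\kappa)$ is bounded by a polynomial in $\kappa$ if and only if $\mathcal G$ has strongly sublinear separators.

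Both theorems are proved in Appendix 3.

## 7. Consequences for Performance

The performance model of [1] gives each of $p$ processors about $n/p$ unknowns. For the matrices of Theorem 5.1, a conformal splitting allows this only when $p\le n^{O(1/(\sqrt\kappa\log\Delta))}$, however much overlap is used.

**Example 7.1**: Take $d=3$, $n=L^3$ and $\kappa=L^2$, the order of the condition number of the Poisson matrix. By Theorem 6.1, some SPD matrices with this stencil and conditioning need a subgraph of $n^{2/3-o(1)}$ vertices. This is essentially the largest front of a direct solver.

The same law governs sparse relaxations of eigenvalue problems. For a symmetric $\mathbf M$, let $\lambda_k(\mathbf M)$ be the least $\lambda$ with $\operatorname{fw}(\lambda\mathbf I-\mathbf M)\le k$.

**Corollary 7.1**: Fix $\Delta\ge3$ and $0<\varepsilon\le1/2$, and let $n$ be large. The least $k$ for which $\lambda_k(\mathbf M)\le\lambda_{\max}(\mathbf M)+\varepsilon$ holds for all $\mathbf M$ of order $n$, degree at most $\Delta$ and norm at most $1$ is $n^{1-\Theta(\sqrt\varepsilon/\log\Delta)}$.

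Proof: The matrix $(\lambda_{\max}+\varepsilon)\mathbf I-\mathbf M$ has spectrum in $[\varepsilon,3]$, so Theorem 4.1 applies. Conversely, take $\mathbf A$ from Theorem 5.1 with $\kappa=1/\varepsilon$, and put $\mathbf M=-\mathbf A/\|\mathbf A\|$. The stated accuracy gives $\lambda_k(\mathbf M)\le0$, hence $\operatorname{fw}(\mathbf A)\le k$. ∎

## 8. Conclusion

Conformal splitting along an arbitrary boundary is impossible in general. The attainable subgraph size is given by (5.1) for general sparse systems, and by Theorem 6.1 on grids.

These are worst-case results about the largest subgraph. The constructions may use many overlapping subgraphs, and no claim is made about their total work. The exact constant in the exponent of (5.1) remains open.

## Appendix 1. Proof of the Existence Theorem.

We begin with an averaging argument of the kind used in [7].

**Lemma A1.1**: If $\mathbf E$ is symmetric of order $n$, $\|\mathbf E\|\le\epsilon$, and $\mathbf I+\mathbf E$ is SNND, then $\operatorname{fw}(\mathbf I+\mathbf E)\le2+4\epsilon n$.

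Proof: We may assume $n\ge2$ and $0<\epsilon\le1/4$. Put $k=1+\lceil4\epsilon(n-1)\rceil$. In Section 3, use the normalized indicators of all $k$-subsets. Off the diagonal, $\varphi=(k-1)/(n-1)\ge4\epsilon$. The off-diagonal part of $\mathbf E$ has norm at most $2\epsilon$, so $(\mathbf I+\mathbf E)'\succeq(1-\epsilon-1/2)\mathbf I\succ0$. ∎

Scale $\mathbf A$ to have spectrum in $[1,\kappa]$. The function $f(x)=\sqrt{x-1/2}$ is analytic, and bounded by $\sqrt\kappa$, inside the ellipse through $1/2$ with foci $1$ and $\kappa$. This ellipse has parameter
$$\frac{\sqrt{2\kappa-1}+1}{\sqrt{2\kappa-1}-1}>e^{1/\sqrt\kappa}.$$
Bernstein's theorem [15, Theorem 8.2] bounds the error of degree-$t$ approximation by $2M\rho^{-t}/(\rho-1)$, for a function bounded by $M$ in the ellipse of parameter $\rho$. So some real polynomial $p$ of degree at most $t$ satisfies $|f-p|\le2\kappa e^{-t/\sqrt\kappa}$ on $[1,\kappa]$. Hence
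$$\mathbf A=p(\mathbf A)^2+\tfrac12(\mathbf I+\mathbf E),\qquad\|\mathbf E\|\le\epsilon:=16\kappa^2e^{-t/\sqrt\kappa}.$$

Choose $t=\lfloor\alpha\sqrt\kappa\ln n\rfloor$. Each column of $p(\mathbf A)$ has at most $3(\Delta-1)^t\le3n^{1-\alpha}$ nonzeros. Also $2+4\epsilon n\le200\kappa^2n^{1-\alpha}$. If $\epsilon\le1/4$, Lemma A1.1 finishes the proof. Otherwise the claimed bound exceeds $n$. ∎

## Appendix 2. Proof of the Obstruction Theorem.

Throughout, $\Delta$ and $\kappa$ are fixed, $n$ is large, and implied constants may depend on $\Delta,\kappa$. Put
$$D=\Delta-1,\qquad\eta=3\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\le\frac8{\sqrt\kappa},\qquad\delta=\frac\eta{\ln D}.$$
The theorem is trivial when $\delta\ge10^{-4}$, so assume $\delta<10^{-4}$. Define
$$\nu=n^\delta,\quad r=\log_Dn,\quad h=\lceil44\delta r\rceil,\quad\ell=\lceil10r\rceil,\quad m_0=n\nu^{-5000},\quad k=\lfloor n\nu^{-10000}\rfloor.$$
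Then $e^{\eta r}=\nu$ and $\nu^{44}\le D^h\le D\nu^{44}$. We shall construct a matrix with factor width greater than $k$.

A walk is *non-backtracking* (NB) if it never reverses its previous step. In a graph of girth greater than $2h$, an NB walk of length at most $h$ is a path and is determined by its end vertices.

### Step 1. The graph

The long-path property below is the one used in [11].

**Lemma A2.1**: There is a $\Delta$-regular graph $G$ on at most $n$ vertices such that:

(1) $G$ covers a $\Delta$-regular graph $G_0$ that has girth greater than $2h$ and at most $\nu^{89}$ edges.

(2) Every nonempty subgraph of $G$ with at most $m_0$ vertices has a vertex of degree at most one, or a path of $2h$ vertices all having degree two in that subgraph.

Proof: Erdős and Sachs [16] give $\Delta$-regular graphs of girth at least $g$ on $O(D^g)$ vertices. Taking $g=2h+1$ gives $G_0$. Replace each vertex of $G_0$ by $R=\lfloor n/|V(G_0)|\rfloor\ge n\nu^{-89}$ copies, and each edge by an independent uniform perfect matching. This defines $G$.

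Put $\beta=1/(9h)$. A connected subgraph with $m\le m_0$ vertices and more than $(1+\beta)m$ edges contains a spanning tree and $j=\lfloor\beta m\rfloor+2\le m$ further edges.

Specify the tree by a root and a rooted subtree of the universal cover, in at most $n(e\Delta)^m$ ways, and reveal its edges. Specify one half-edge of each further edge, in at most $\binom{\Delta m}j\le(e\Delta)^m$ ways. Revealed in turn, each lands among the $m$ vertices with conditional probability at most $2m/R$.

Since $e\Delta\le D^4$, we have $(e\Delta)^{2m}\le D^{72hj}\le\nu^{3200j}$. So such a subgraph exists with probability at most
$$n\,(2m\nu^{3289}/n)^j.$$
For $m\le n^{0.1}$ this is at most $n^{-0.12}$, because $j\ge2$. For $n^{0.1}<m\le m_0$ it is at most $n\nu^{-\beta n^{0.1}}$. The sum over $m$ tends to zero, so we may fix a $G$ with no such subgraph.

Now take a connected subgraph with $m\le m_0$ vertices and minimum degree at least two. If it is a cycle, it has more than $2h$ vertices. Otherwise, suppress its vertices of degree two. The resulting multigraph has minimum degree at least three, and its edges outnumber its vertices by at most $\beta m$. It therefore has at most $3\beta m$ edges. One of them represents at least $3h$ original edges, which proves (2). ∎

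Fix this $G$, with vertex set $V$. The *color* of an edge is its image in $G_0$. By the girth of $G_0$, an NB walk of length at most $h$ has no repeated color. It is also determined by its first vertex and the color of its last edge.

### Step 2. Walks in small subgraphs

Call a spanning subgraph $H$ of $G$ *small* if it has at most $m_0/2$ edges. Let $\mathbf N_t^H(u,v)$ count the NB walks of length $t$ from $u$ to $v$ in $H$, with $\mathbf N_0^H=\mathbf I$.

**Lemma A2.2**: Let $z=e^{2\eta}/\sqrt D$. For every small $H$,
$$\Big\|\sum_{t\ge0}z^t\mathbf N_t^H\Big\|\le\nu^9.$$

Proof: By Lemma A2.1(2), we can dismantle $H$ with two operations.

- Remove a vertex of degree at most one. Its neighbor, if any, is its *parent*.
- Remove a path $v_1,\dots,v_{2h}$ of vertices of degree two, with outer neighbors $v_0,v_{2h+1}$. The parent of $v_i$ is $v_{i-1}$ for $i\le h$, and $v_{i+1}$ for $i>h$. The middle edge $v_hv_{h+1}$ is a *link*, and its ends are *tips*.

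Thus $H$ is a rooted forest together with a matching of links. A tip and its first $h-1$ ancestors form half of a removed path. These halves are disjoint for distinct tips.

Let $\mathbf\Pi(u,v)=1$ if $v$ is the parent of $u$, and $0$ otherwise. Let $\mathbf J$ be the coordinate projection onto the tips. The number $\|\mathbf\Pi^a\|^2$ is the largest number of depth-$a$ descendants of a vertex, and $\|\mathbf J\mathbf\Pi^a\|^2$ is the same count restricted to tips. Distinct tips have distinct $(h-1)$-st ancestors. Hence
$$\|\mathbf\Pi^a\|^2\le\min(n,2D^a),\qquad\|\mathbf J\mathbf\Pi^a\|^2\le\min(n,2D^{a-h+1})\quad(a\ge h).$$

Put $\mathbf U=\sum_{a\ge0}z^a\mathbf\Pi^a$ and $\mathbf U_h=\sum_{a\ge h}z^a\mathbf J\mathbf\Pi^a$. Split the first sum at $a=r$ and the second at $a=r+h\le2r$. Since $z<1$, we obtain
$$\|\mathbf U\|=O(r\nu^2),\qquad\|\mathbf U_h\|=O(r\nu^4D^{-h/2})=O(r\nu^{-18}).$$

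An NB walk in the forest first ascends and then descends. So the generating matrix of such walks is entrywise at most $\mathbf{UU}^T$.

Between two consecutive links, an NB walk in $H$ follows the forest from a tip to a different tip. Because the halves are disjoint, its ascent or its descent has length at least $h$. The generating matrix of these portions is entrywise at most $\mathbf Y=\mathbf U_h\mathbf U^T+\mathbf{UU}_h^T$, and $\|\mathbf Y\|\le1/2$.

Let $\mathbf X$ be the adjacency matrix of the links, so that $\|\mathbf X\|\le1$. Entrywise,
$$\sum_tz^t\mathbf N_t^H\le\mathbf{UU}^T+\mathbf{UU}^T\mathbf X\sum_{j\ge0}(\mathbf{YX})^j\,\mathbf{UU}^T.$$
The right side has norm at most $\|\mathbf U\|^2+2\|\mathbf U\|^4\le\nu^9$. ∎

All terms are entrywise nonnegative. For $0\le\rho\le e^\eta/\sqrt D$ it follows that
$$\|\mathbf N_t^H\|\le\nu^9D^{t/2},\qquad\Big\|\sum_{t>\ell}\rho^t\mathbf N_t^H\Big\|\le e^{-\eta\ell}\nu^9\le\nu^{-1}.\tag{A2.1}$$

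### Step 3. A kernel that is positive on small subgraphs

Give each edge a sign $s(e)=\pm1$. Define $\mathbf T_t^H$ like $\mathbf N_t^H$, but weight each walk by the product of its signs. Write $\mathbf T_t=\mathbf T_t^G$. Put
$$\rho_\pm=\frac{e^{\pm\eta}}{\sqrt D},\qquad\lambda=2\sqrt D\cosh\eta,\qquad\phi_t=\frac{\rho_+^{t+1}}{1-\rho_+^2}-\frac{\rho_-^{t+1}}{1-\rho_-^2}.$$
Both numbers $\rho_\pm$ solve $\rho^{-1}+D\rho=\lambda$. Consequently
$$\lambda\phi_0=\Delta\phi_1,\qquad0<\phi_t=O(\nu^{10}D^{-t/2})\quad(t\le\ell).\tag{A2.2}$$

**Lemma A2.3**: For every signing and every small $H$, the matrix $\sum_{t\ge0}\phi_t\mathbf T_t^H$ is SNND.

Proof: Let $\mathbf Q$ be the diagonal matrix of degrees in $H$. Prepending a step to a walk gives
$$(\mathbf T_1^H)^2=\mathbf T_2^H+\mathbf Q,\qquad\mathbf T_1^H\mathbf T_t^H=\mathbf T_{t+1}^H+(\mathbf Q-\mathbf I)\mathbf T_{t-1}^H\quad(t\ge2).\tag{A2.3}$$
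Put $\mathbf M(\rho)=\rho^{-1}\mathbf I-\mathbf T_1^H+\rho(\mathbf Q-\mathbf I)$. For $0<\rho\le\rho_+$, Lemma A2.2 allows us to sum the recurrence. This gives the classical Ihara–Bass identity
$$\mathbf M(\rho)^{-1}=\frac\rho{1-\rho^2}\sum_{t\ge0}\rho^t\mathbf T_t^H.$$
The symmetric matrix $\mathbf M(\rho)$ is SPD for small $\rho$ and is never singular on this interval. So it is SPD throughout.

Finally, $\mathbf M(\rho_\pm)=\lambda\mathbf I-\mathbf T_1^H-\rho_\pm(\Delta\mathbf I-\mathbf Q)$. Thus $0\prec\mathbf M(\rho_+)\preceq\mathbf M(\rho_-)$, and $\mathbf M(\rho_+)^{-1}-\mathbf M(\rho_-)^{-1}\succeq0$. ∎

Our test matrix is
$$\mathbf K=\sum_{t=0}^{\ell}\phi_t\mathbf T_t.$$

### Step 4. Random signs

From now on the signs are independent and uniform. An *arc* is a directed edge, and it inherits the sign and color of its edge.

On the arcs, define $\mathbf B(e,f)=s(f)$ if $f$ can follow $e$ in an NB walk, and $0$ otherwise. Let $\mathbf S$ be the diagonal matrix of signs. Let $\mathbf P_c$ be the projection onto the arcs of color $c$.

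The next lemma uses the trace method for NB walks, as in [14], with an extra gain from the colors.

**Lemma A2.4**: With probability $1-o(1)$, for all colors $c,c'$,
$$\|\mathbf B^\tau\|\le\nu D^{\tau/2}\quad(0\le\tau\le\ell),\qquad\|\mathbf P_c\mathbf B^\tau\mathbf P_{c'}\|\le\nu^{-21}D^{\tau/2}\quad(h\le\tau\le\ell).$$

Proof: Put $t=\tau+1$ and $m=\lceil3/\delta\rceil$, which is a constant. Let $\mathbf Z$ be $\mathbf{SB}^\tau$ or $\mathbf P_c\mathbf{SB}^\tau\mathbf P_{c'}$.

The expectation of $\operatorname{tr}(\mathbf{ZZ}^T)^m$ is at most the number of closed walks that consist of $2m$ NB *segments* of length $t$ and use each edge an even number of times. In the colored case, the last edge of every segment has a prescribed color.

Call a step *new* if its edge has not been used before, and *old* otherwise. There are at most $mt$ new steps. A *run* is a maximal sequence of consecutive new steps within one segment.

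Cut the segments into $O(1)$ pieces of length at most $h$. This is possible because $\ell/h=O(1)$. The union of two pieces contains no cycle, so their intersection is empty or a path. Hence the old steps of each piece form $O(1)$ intervals, and there are $O(1)$ runs.

We encode the walk as follows.

- The first vertex has at most $n$ choices, and the positions of the runs have $\ell^{O(1)}$ choices.
- The old steps form $O(1)$ NB stretches of length at most $h$. Each is determined by its last vertex, which has been visited before. This costs $\ell^{O(1)}$ in total.
- A run of length $u$ has at most $2D^u$ choices.

The count is therefore at most $n\ell^{O(1)}D^{mt}$.

In the colored case, the last $\min(u,h)$ steps of a run cost only $O(\ell)$ choices. If the run ends its segment, the prescribed color determines those steps. Otherwise the next step is old and is not a reversal, so the last vertex of the run has been visited earlier. That visit precedes the last $\min(u,h)$ steps, since they form a path. Naming the vertex then determines them.

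For $u,h\le t$ we have $u-\min(u,h)\le u(1-h/t)$. So the colored count is at most $n\ell^{O(1)}D^{m(t-h)}$.

Apply Markov's inequality to each of the fewer than $n$ matrices $\mathbf Z$. With probability $1-o(1)$, all of them satisfy $\|\mathbf Z\|^{2m}\le n^3D^{mt}$, and the colored ones satisfy $\|\mathbf Z\|^{2m}\le n^3D^{m(t-h)}$. The lemma follows from $n^{3/(2m)}\le\nu^{1/2}$ and $D^{-h/2}\le\nu^{-22}$. ∎

Call this event $\mathcal E$. For $1\le\tau<h$ we have $\mathbf P_c\mathbf B^\tau\mathbf P_c=0$. So when $c=c'$, the second bound holds for all $1\le\tau\le\ell$.

Put $\mathbf B_c=\mathbf B(\mathbf I-\mathbf P_c)$. This matrix does not depend on the signs of color $c$.

**Lemma A2.5**: On $\mathcal E$, for $0\le\tau\le\ell$,
$$\Big\|\mathbf B^\tau-\sum_c\mathbf P_c\mathbf B_c^\tau\Big\|\le2\ell\nu^{-20}D^{\tau/2},\qquad\|\mathbf P_c\mathbf B_c^\tau\|\le2\nu D^{\tau/2}.$$

Proof: Put $\mathbf F_{c,\sigma}=\mathbf P_c\mathbf B_c^{\sigma-1}\mathbf B\mathbf P_c$. Classifying walks by their first return to color $c$ gives
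$$\mathbf P_c\mathbf B^\tau=\mathbf P_c\mathbf B_c^\tau+\sum_{\sigma=1}^\tau\mathbf F_{c,\sigma}\mathbf B^{\tau-\sigma}.\tag{A2.4}$$
For $\tau\ge1$, multiplication on the right by $\mathbf P_c$ gives
$$\mathbf F_{c,\tau}=\mathbf P_c\mathbf B^\tau\mathbf P_c-\sum_{\sigma<\tau}\mathbf F_{c,\sigma}\mathbf P_c\mathbf B^{\tau-\sigma}\mathbf P_c.$$
Since $2\ell\nu^{-21}\le1$, induction yields $\|\mathbf F_{c,\tau}\|\le2\nu^{-21}D^{\tau/2}$.

The matrix $\sum_c\mathbf F_{c,\tau}$ is block diagonal, so it obeys the same bound. Summing (A2.4) over $c$ proves the first inequality. Multiplying that difference on the left by $\mathbf P_c$ proves the second. ∎

### Step 5. All sparse vectors at once

**Lemma A2.6**: With probability $1-o(1)$, the event $\mathcal E$ holds and every $k$-sparse unit vector satisfies $\mathbf x^T\mathbf{Kx}\ge-\nu^{-1/2}$.

Proof: Fix an $n^{-2}$-net of the $k$-sparse unit vectors, with $n^{O(k)}$ elements. Let $\mathbf x$ belong to the net, and write $|\mathbf x|$ for its entrywise absolute value. Put $\theta=\nu^{-101}/\sqrt k$.

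*The subgraph of $\mathbf x$.* Start with an edgeless $H$. Suppose some vertex $v$ has an incident edge outside $H$, and
$$(\mathbf N_t^H|\mathbf x|)(v)>\theta D^{t/2}\quad\text{for some }0\le t<\ell.$$
Select $v$, add all its edges to $H$, and repeat.

A selected vertex keeps satisfying this inequality as $H$ grows. By (A2.1), at most $\ell\nu^{18}/\theta^2$ vertices have been selected at any stage at which $H$ is small. At such a stage $H$ has at most $\Delta\ell\nu^{220}k<m_0/2-\Delta$ edges, so it is still small after the next step. The process therefore stops at a small $H$. This $H$ does not depend on the signs.

*The first exit.* For an arc $e$ outside $H$, let $\mathbf y_i(e)$ be the sum of
$$\mathbf x(\operatorname{tail}e_1)\,s(e_1)\cdots s(e_{i-1})$$
over the NB walks $e_1,\dots,e_i=e$ whose first $i-1$ arcs lie in $H$. Put $\mathbf y_i(e)=0$ on the arcs of $H$.

The vector $\mathbf y_i$ depends only on the signs in $H$. For $1\le i\le\ell$, the stopping rule and (A2.1) give
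$$\|\mathbf y_i\|_\infty\le\theta D^{(i-1)/2},\qquad\|\mathbf y_i\|\le\sqrt\Delta\,\nu^9D^{(i-1)/2}.$$
Let $\boldsymbol\psi(e)=\mathbf x(\operatorname{head}e)$, so that $\|\boldsymbol\psi\|=\sqrt\Delta$. Classifying walks by their first arc outside $H$ gives
$$\mathbf x^T(\mathbf T_t-\mathbf T_t^H)\mathbf x=\sum_{i=1}^t\mathbf y_i^T\mathbf S\mathbf B^{t-i}\boldsymbol\psi.\tag{A2.5}$$

*Cancellation.* For $1\le i\le t\le\ell$ and a color $c$, consider
$$\xi_{c,i,t}=\mathbf y_i^T\mathbf S\mathbf P_c\mathbf B_c^{t-i}\boldsymbol\psi.$$
Condition on all signs except those of color $c$ outside $H$. This fixes both $\mathbf y_i$ and $\mathbf B_c$, so $\xi_{c,i,t}$ is a linear form in independent signs. Each edge has two arcs, so the squares of the coefficients add up to at most $2w^2$, where
$$w=\theta D^{(i-1)/2}\,\|\mathbf P_c\mathbf B_c^{t-i}\boldsymbol\psi\|.$$
Hoeffding's inequality gives
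$$\Pr\big(|\xi_{c,i,t}|>w\sqrt k\ln n\big)\le2\exp(-k\ln^2n/4).$$
By a union bound, with probability $1-o(1)$ none of these events occurs, for any net vector and any $c,i,t$. Assume this, and assume $\mathcal E$.

There are at most $\nu^{89}$ colors. By Lemma A2.5, each term of (A2.5) has absolute value at most
$$\big(\nu^{89}\cdot\nu^{-101}\cdot\nu+\nu^9\cdot\nu^{-20}\big)\,\nu^{o(1)}D^{t/2}=\nu^{-11+o(1)}D^{t/2}.$$
Multiply by $\phi_t$ and sum, using (A2.2). We get
$$\Big|\mathbf x^T\mathbf{Kx}-\sum_{t\le\ell}\phi_t\,\mathbf x^T\mathbf T_t^H\mathbf x\Big|\le\nu^{-1+o(1)}.$$
By Lemma A2.3 and the tail bound in (A2.1), the sum on the left is at least $-O(\nu^{-1})$. Hence $\mathbf x^T\mathbf{Kx}\ge-\nu^{-1+o(1)}$ on the net.

*Leaving the net.* The matrix $\mathbf T_t$ is $\mathbf{SB}^{t-1}$ multiplied on each side by an incidence matrix of norm $\sqrt\Delta$. So on $\mathcal E$,
$$\|\mathbf T_t\|\le\Delta\nu D^{(t-1)/2}\qquad(1\le t\le\ell).\tag{A2.6}$$
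Thus $\|\mathbf K\|\le\nu^{12}\le n$. Passing from the net to any $k$-sparse unit vector costs $O(1/n)$. ∎

### Step 6. The hard matrix

Fix a signing as in Lemma A2.6, and put
$$\mathbf A=\mu\mathbf I-\mathbf T_1,\qquad\mu=2\sqrt D\cosh(2\eta/3)<\lambda.$$

*Condition number.* Suppose $\mathbf T_1$ has an eigenvalue $\pm2\sqrt D\cosh a$ with $a>0$. Put $u_t=\sinh((t+1)a)/\sinh a$. By (A2.3) with $H=G$, the matrix $\mathbf T_\ell$ has an eigenvalue of absolute value
$$D^{\ell/2}(u_\ell-u_{\ell-2}/D)\ge D^{\ell/2}(u_\ell-u_{\ell-2})\ge D^{\ell/2}e^{a\ell}.$$
By (A2.6), $a\le\eta/10+o(1)$. Therefore $\|\mathbf T_1\|\le2\sqrt D\cosh(\eta/3)$. So $\mathbf A$ is SPD, with condition number at most
$$\frac{\cosh(2\eta/3)+\cosh(\eta/3)}{\cosh(2\eta/3)-\cosh(\eta/3)}=\coth\frac\eta2\,\coth\frac\eta6\le\coth^2\frac\eta6=\kappa.$$

*Factor width.* The diagonal of $\mathbf T_t$ vanishes for $1\le t\le2h$, by the girth. For $2h<t\le\ell+1$, its entries are $O(\nu^{-21}D^{t/2})$ by Lemma A2.4. With (A2.2) and (A2.3), this gives
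$$\operatorname{tr}\mathbf K=(\phi_0+o(1))|V|,\qquad\operatorname{tr}(\mathbf T_1\mathbf K)=(\Delta\phi_1+o(1))|V|=(\lambda\phi_0+o(1))|V|.$$
Hence
$$\operatorname{tr}(\mathbf{AK})=-\big((\lambda-\mu)\phi_0+o(1)\big)|V|,$$
and $(\lambda-\mu)\phi_0$ is a positive constant.

If $\mathbf A=\sum_i\mathbf x_i\mathbf x_i^T$ with $k$-sparse vectors, Lemma A2.6 would give
$$\operatorname{tr}(\mathbf{AK})=\sum_i\mathbf x_i^T\mathbf{Kx}_i\ge-\nu^{-1/2}\operatorname{tr}\mathbf A=-o(|V|),$$
a contradiction. So $\operatorname{fw}(\mathbf A)>k$, and thus $\operatorname{fw}(\mathbf A)\ge n^{1-10^4\delta}$.

Adding isolated vertices of weight $\mu$ brings the order to $n$. It changes neither the condition number nor the factor width. Since $10^4\delta\le10^5/(\sqrt\kappa\ln D)$, Theorem 5.1 follows. ∎

## Appendix 3. Proofs for Grids and Separators.

A graph $F$ is a *minor of $G$ with branch size $b$* if the following holds. The vertices $a$ of $F$ correspond to disjoint connected sets $V_a$ of at most $b$ vertices of $G$, and every edge $aa'$ of $F$ corresponds to an edge between $V_a$ and $V_{a'}$.

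**Lemma A3.1**: In this situation, let $F$ have maximum degree at most $3$ and $G$ have maximum degree at most $\Delta$. There is an absolute constant $C_1$ such that, for all $\kappa_0\ge1$,
$$W(G,C_1\Delta\kappa_0^2b^2)\ge W(F,\kappa_0).$$

Proof: Let $\mathbf M=(m_{aa'})$ live on $F$, with spectrum in $[1,\kappa_0]$. Choose a rooted spanning tree of each $V_a$. For each edge $aa'$, choose a corresponding edge $u_{aa'}u_{a'a}$ of $G$, with $u_{aa'}\in V_a$.

For a vector $\mathbf x$ on $G$, let $y_a$ be its value at the root of $V_a$. Define $g_a\ge0$ by $g_a^2=b\sum(x_u-x_v)^2$, summed over the tree edges of $V_a$. Then $|x_u-y_a|\le g_a$ on $V_a$. Put
$$Q(\mathbf x)=\sum_am_{aa}y_a^2+2\sum_{aa'\in E(F)}m_{aa'}x_{u_{aa'}}x_{u_{a'a}}+22\kappa_0^2\|\mathbf g\|^2+\sum_{v\notin\bigcup V_a}x_v^2.$$
The matrix of $Q$ lives on $G$. The first two sums together are at least
$$\|\mathbf y\|^2-6\kappa_0\|\mathbf y\|\|\mathbf g\|-3\kappa_0\|\mathbf g\|^2\ge\tfrac12\|\mathbf y\|^2-21\kappa_0^2\|\mathbf g\|^2.$$
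Since $\sum_{u\in V_a}x_u^2\le2b(y_a^2+g_a^2)$, we have $Q(\mathbf x)\ge\|\mathbf x\|^2/(4b)$. Also $Q(\mathbf x)=O(\Delta\kappa_0^2b)\|\mathbf x\|^2$. This bounds the condition number.

Now substitute $x_u=y_a$ on each $V_a$, and $x_v=0$ elsewhere. Then $Q$ becomes $\mathbf y^T\mathbf{My}$, and every $k$-sparse linear form stays $k$-sparse. So the factor width of $Q$ is at least $\operatorname{fw}(\mathbf M)$. ∎

**Proof of Theorem 6.1.**

*Upper bound.* Put $\Delta=3^d-1$ and $b=\lceil\pi\sqrt{d\Delta\kappa}\,\rceil$. Let
$$\sigma(j)=\sqrt{\frac2{b+1}}\,\sin\frac{\pi j}{b+1}\quad(1\le j\le b),\qquad\sigma(j)=0\quad\text{otherwise}.$$
Then $\sum_j\sigma(j)^2=1$ and $\sum_j\sigma(j)\sigma(j+1)=\cos(\pi/(b+1))$.

Use the weights $\chi_w(v)=\prod_i\sigma(v_i-w_i)$ for $w\in\mathbb Z^d$. On every edge,
$$\varphi\ge\cos^d\frac\pi{b+1}\ge1-\frac1{2\Delta\kappa}.$$
Lemma 3.1 gives SNND parts that live on boxes of side at most $b'=\min(b,L)$. In lexicographic order each part has bandwidth at most $d\,b'^{\,d-1}$. The columns of its Cholesky factor give the required splitting.

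*Lower bound.* By Theorem 5.1, choose $\kappa_0$ such that $W(n,3,\kappa_0)\ge n^{1-\varepsilon/d}$ for all large $n$. Let $S$ be a multiple of $6$, and put $n=S^{d-1}/3$. Let $F$ be a graph attaining $W(n,3,\kappa_0)$.

Partition $\{1,\dots,S\}^{d-1}$ into consecutive triples along the first axis, one triple for each vertex of $F$. Assign the half-edges at that vertex to distinct sites of its triple. The same grid can also be tiled by dominoes. Choose a permutation of the sites that sends the two halves of each edge to one domino.

Any permutation of this grid can be carried out in $(2d-3)S$ rounds of disjoint swaps of neighboring sites. This follows from the routing bounds $\operatorname{rt}(P_S)\le S$ and $\operatorname{rt}(G\times G')\le2\operatorname{rt}(G)+\operatorname{rt}(G')$ for paths and Cartesian products [17].

Regard the round as the $d$-th coordinate. If $(2d-3)S+1\le L$, the trajectories are disjoint paths in $G_L^d$. The three trajectories of each triple form a connected set. So $F$ is a minor of $G_L^d$ with branch size $O(dS)$.

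Take $S$ to be a sufficiently small constant multiple of $\min(\sqrt\kappa,L)$, depending on $d$ and $\varepsilon$. Lemma A3.1 then gives $W(G_L^d,\kappa)\ge(S^{d-1}/3)^{1-\varepsilon/d}$ whenever $S$ is large. The remaining cases follow from $W\ge1$ by decreasing $c_{d,\varepsilon}$. ∎

**Proof of Theorem 6.2.** We use two results from Dvořák [18].

(a) [18, Lemma 2] Let $\omega_t(G)$ be the largest order of a complete minor of $G$ whose branch sets have radius at most $t$. If $\omega_t$ is bounded on a class by a polynomial in $t$, the class has strongly sublinear separators.

(b) [18, Corollary 8] In a class with strongly sublinear separators of parameters $c,\beta$, take an $m$-vertex subgraph of a member and an integer $1\le j\le m$. There is a random vertex set that contains each vertex with probability at most $1/j$, and whose removal leaves treewidth $O((j\log^2m)^{4/\beta})$.

*Necessity.* Every graph of maximum degree at most $3$ on $\omega_t(G)$ vertices is a minor of $G$ with branch size $3t+1$. To see this, keep at most three paths from the center of each branch set. By Theorem 5.1 and Lemma A3.1, $\omega_t(G)^{1/2}\le W(G,O(t^2))$ whenever $\omega_t(G)$ is large. So a polynomial bound on $W$ gives one on $\omega_t$, and (a) applies.

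*Sufficiency.* Let $G\in\mathcal G$ have maximum degree at most $\Delta$, and put $\epsilon=1/(8\Delta\kappa)$. We first remove the dependence on the order of $G$, by an argument in the spirit of [19].

Give the vertices positive weights $w$ of total $1$. Put $\Lambda=3\Delta/\epsilon$ and $T=\lceil3/\epsilon\rceil$. Make three deletions.

1. Delete each vertex that has a neighbor at least $\Lambda$ times heavier.
2. Group the remaining vertices by $\lfloor\log_\Lambda w(v)\rfloor$ modulo $T$, and delete the lightest group. Within each remaining component, weights now differ by a factor at most $\Lambda^T$.
3. In each component, delete at most a fraction $\epsilon'=\epsilon\Lambda^{-T}/3$ of the vertices, leaving components of order $O(\epsilon'^{-1/\beta})$. This is the standard recursive use of separators [20].

Each deletion costs weight at most $\epsilon/3$, and the final components have order $\exp(O(\epsilon^{-2}))$. This holds for every $w$. By the minimax theorem, there is a random deletion with the same component bound that removes each vertex with probability at most $\epsilon$.

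Apply (b), with $j=\lceil1/\epsilon\rceil$, to each component having at least $j$ vertices. We obtain a random set $X$ with $\Pr(v\in X)\le2\epsilon$, such that $G-X$ has treewidth polynomial in $\kappa$.

For each outcome $X_0$, define
$$\chi_{X_0}(v)=\mathbf 1[v\notin X_0]\,\sqrt{\frac{\Pr(X=X_0)}{\Pr(v\notin X)}}.$$
These are weights as in Section 3, and $\varphi(u,v)\ge\Pr(u,v\notin X)\ge1-4\epsilon$. Lemma 3.1 gives SNND parts that live on the graphs $G-X_0$. By chordal decomposition [2], each part has factor width at most the treewidth of its graph plus one. ∎
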